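\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,bm,braket}

\newtheorem{theorem}{Theorem}
\newtheorem{result}[theorem]{Result}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Two-level reduction of kernel averages in quantum learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The late-time training of a quantum neural network is described by its tangent kernel and its meta-kernel. In their theory of the data-driven dynamical transition, Zhang, Liu, Jiang and Zhuang obtain the averages of both kernels over the restricted Haar ensemble, using dozens of unitary integrals evaluated by computer algebra. We give a short proof of their theorem that can be checked by hand. Terms involving one layer depend on only two entries of a random unit vector. Terms involving two layers reduce, by symmetry, to the rotation of a single qubit. No Weingarten calculus is needed, and the only integral is the moment formula of the beta distribution. The argument is exact for every number of qubits and every depth, and it requires no orthogonality of the data and no design property of the free block of the ensemble.
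\end{abstract}

\maketitle

\section{Introduction}

Quantum neural networks (QNNs) are parameterized circuits trained by a classical optimizer, with applications ranging from state preparation to the classification of quantum data~\cite{cerezo}. Under gradient descent, their errors change at a rate set by the quantum neural tangent kernel (QNTK). The QNTK in turn changes at a rate set by the quantum meta-kernel (dQNTK)~\cite{liu22,liu23}. Zhang, Liu, Jiang and Zhuang~\cite{source} used these two quantities to identify a dynamical transition in supervised learning, assuming that the ratio of dQNTK to QNTK freezes at late time. Their analytical support for this assumption is the one theorem of that paper, Theorem~3, which evaluates the QNTK and the ratio over a restricted Haar ensemble.

The only derivations of this theorem that we know are the one in Ref.~\cite{source} and its precursor for a single input state~\cite{single}. Both expand nested commutators into traces and integrate term by term. In Appendix~G of Ref.~\cite{source}, the dQNTK in the theorem takes twenty-four unitary integrals of order up to four, and the mixed components bring the total to forty. They are evaluated with the symbolic package \texttt{RTNI}~\cite{rtni}.

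Lower-order averages are better understood, and we borrow two ideas from that literature. You \emph{et al.}~\cite{you22,you23} conjugate each generator back to the input of the circuit, and show that averaging over it produces a Riemannian gradient flow. The average QNTK below is in essence their asymptotic kernel. Zhang, Zhu, Jing and Wang~\cite{statelearning} split the target into components parallel and orthogonal to the current state, and obtain the gradient variance and the mean Hessian at fixed fidelity. Asymptotic laws for derivatives conditioned on the loss were also found by Anschuetz~\cite{anschuetz}. The dQNTK requires in addition the correlation of the Hessian with two gradients, and this accounts for nearly all the length of the existing proof.

In this work, we obtain that correlation from the first column of a conjugated generator and two discrete symmetries. This proves the theorem of Ref.~\cite{source} in about a page, including its exact finite-size form. We also give a direct proof of the fixed-point statement of that paper, its Result~1.

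\section{Overview of results}

Consider a circuit on $n\ge1$ qubits, of dimension $d=2^n$, with $L\ge1$ parameters,
\begin{equation}
U(\bm\theta)=W_Le^{-i\theta_LX_L/2}\cdots W_1e^{-i\theta_1X_1/2}\,W_0 .
\label{eq:circuit}
\end{equation}
The $X_\ell$ are nonidentity Pauli strings and the $W_\ell$ are untrained unitaries. In multi-state preparation, each of $N$ input states $\ket{\psi_\alpha}$ has a target state $\ket{\Phi_\alpha}$ and a real target value $y_\alpha$. The fidelities and errors are
\begin{equation}
o_\alpha=\left|\bra{\Phi_\alpha}U(\bm\theta)\ket{\psi_\alpha}\right|^2,
\qquad \epsilon_\alpha=o_\alpha-y_\alpha .
\end{equation}
With $\partial_\ell=\partial/\partial\theta_\ell$, the QNTK, the dQNTK and the relative dQNTK are
\begin{equation}
K_{\alpha\beta}=\sum_\ell\partial_\ell\epsilon_\alpha\,\partial_\ell\epsilon_\beta,
\qquad
\mu_{\gamma\alpha\beta}=\sum_{\ell,m}\partial_\ell\epsilon_\gamma\,(\partial_\ell\partial_m\epsilon_\alpha)\,\partial_m\epsilon_\beta,
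\qquad
\lambda_{\gamma\alpha\beta}=\frac{\mu_{\gamma\alpha\beta}}{\sqrt{K_{\gamma\gamma}K_{\beta\beta}}}.
\label{eq:kernels}
\end{equation}

Our main result is an elementary evaluation of the averages of $K_{\alpha\alpha}$ and $\mu_{\alpha\alpha\alpha}$, stated in Theorem~\ref{th:main} and proved in Methods. We hold the total unitary $U$ fixed and work in the plane spanned by $\ket{\psi_\alpha}$ and $U^\dagger\ket{\Phi_\alpha}$. Seen from the input, each generator is a random reflection $Y_\ell$. A term of $\mu_{\alpha\alpha\alpha}$ with $\ell=m$ depends only on the two components of the unit vector $Y_\ell\ket{\psi_\alpha}$ in this plane, and its average factorizes. In a term with $\ell\ne m$, the two reflections are averaged separately. Weighted by its own gradient, each averages to a multiple of the Pauli matrix $\sigma^y$ of the plane. What remains is the second derivative of the fidelity of one qubit.

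\section{Solving the fixed points}

We first treat the fixed points, which need no averaging. For gradient descent on $\frac1{2N}\sum_\alpha\epsilon_\alpha^2$ with learning rate $\eta$, and with constant $\lambda_{\gamma\alpha\beta}$, the model of Ref.~\cite{source} is
\begin{equation}
\partial_t\epsilon_\alpha=-\frac\eta N\sum_\beta K_{\alpha\beta}\epsilon_\beta,
\qquad
\partial_tK_{\alpha\beta}=-\frac\eta N\sum_\gamma\sqrt{K_{\gamma\gamma}}\,\epsilon_\gamma
\left(\lambda_{\gamma\beta\alpha}\sqrt{K_{\alpha\alpha}}+\lambda_{\gamma\alpha\beta}\sqrt{K_{\beta\beta}}\right).
\label{eq:dyn}
\end{equation}
Write $K_{\alpha\beta}=\angle_{\alpha\beta}\sqrt{K_{\alpha\alpha}K_{\beta\beta}}$, where the angle matrix $\angle$ is positive semidefinite with unit diagonal.

\begin{result}
\label{res:fixed}
For every constant angle matrix $\angle$, all points with $\epsilon_\alpha K_{\alpha\alpha}=0$ for every $\alpha$ are fixed points of Eqs.~\eqref{eq:dyn}. If $\angle$ is invertible, there are no other fixed points with that angle matrix.
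\end{result}

\begin{proof}
Put $v_\alpha=\sqrt{K_{\alpha\alpha}}\,\epsilon_\alpha$, so that the condition reads $v=0$. Since $K_{\alpha\beta}\epsilon_\beta=\sqrt{K_{\alpha\alpha}}\,\angle_{\alpha\beta}v_\beta$, every term on the right of Eqs.~\eqref{eq:dyn} contains a component of $v$ as a factor. Conversely, a fixed point has $0=\epsilon^TK\epsilon=v^T\angle\, v$, which forces $v=0$ when $\angle$ is invertible.
\end{proof}

\medskip
The existence of this family therefore needs neither the auxiliary lemma on angles nor the common-scaling assumption used in Ref.~\cite{source}.

\section{Ensemble average results}

In the restricted Haar ensemble~\cite{source}, the trained circuit has the block form
\begin{equation}
U=\begin{pmatrix}Q&\bm0\\ \bm0&V\end{pmatrix}
\label{eq:rh}
\end{equation}
in bases that extend the orthonormal inputs and their converged outputs. Here $Q$ is an $N\times N$ diagonal matrix of uniform phases, and $V$ is Haar random or drawn from a $4$-design. We use just one feature of this ensemble: each fidelity $o_\alpha=\epsilon_\alpha(\infty)+y_\alpha$ has the same value for all its members.

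Derivatives also depend on the interior of the circuit, so a law for $U$ alone does not determine the averages. Let $U_\ell$ be the part of Eq.~\eqref{eq:circuit} that acts before the $\ell$th rotation. We adopt the rule by which the averages are defined in Appendix~G of Ref.~\cite{source}.
\begin{quote}
(H) Given $U$, each $U_\ell$ is Haar random. For $\ell<m$, the segments $U_\ell$ and $U_mU_\ell^\dagger$ are independent and Haar random.
\end{quote}
This rule holds exactly for the random Pauli ansatz conditioned on its total unitary. Indeed, if $\bm\theta$ is fixed and $W_0,\dots,W_L$ are independent Haar unitaries, then so are $U_1,\dots,U_L,U$, because each has a fresh Haar factor on its left. (The factor $W_0$ plays the role of the Haar unitary that generates the data in Ref.~\cite{source}.)

An overline denotes the average under (H). As in Ref.~\cite{source}, the average relative dQNTK means the ratio $\overline{\lambda_{\alpha\alpha\alpha}}=\overline{\mu_{\alpha\alpha\alpha}}/\overline{K_{\alpha\alpha}}$. At $o_\alpha=0$ or $1$ both averages vanish, and the ratio is understood as its limit in $o_\alpha$.

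\begin{theorem}
\label{th:main}
Assume (H). For arbitrary input and target states, and for every value of $U$,
\begin{equation}
\overline{K_{\alpha\alpha}}=\frac{Ld}{2(d^2-1)}\,o_\alpha(1-o_\alpha),
\qquad
\overline{\mu_{\alpha\alpha\alpha}}=\Lambda(o_\alpha)\,\overline{K_{\alpha\alpha}},
\label{eq:exact}
\end{equation}
where
\begin{equation}
\Lambda(o)=-\frac1{4d}\left[\frac{2(d+2)}{d+3}\bigl((d+2)o-2\bigr)+\frac{(L-1)d^2}{d^2-1}(2o-1)\right].
\label{eq:Lambda}
\end{equation}
In particular, over the restricted Haar ensemble, with $o_\alpha=\epsilon_\alpha(\infty)+y_\alpha$,
\begin{align}
\overline{K_{\alpha\alpha}(\infty)}&=\frac L{2d}\,o_\alpha(1-o_\alpha)\left[1+\calO(d^{-2})\right],
\label{eq:Klimit}\\
\overline{\lambda_{\alpha\alpha\alpha}(\infty)}&=-\frac1{4d}\left[2(do_\alpha-2)+L(2o_\alpha-1)+\calO\!\left(1+L/d^2\right)\right],
\label{eq:limit}
\end{align}
with absolute implied constants.
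\end{theorem}

For $L,d\gg1$, Eqs.~\eqref{eq:Klimit} and~\eqref{eq:limit} are Theorem~3 of Ref.~\cite{source}. Equations~\eqref{eq:exact} and~\eqref{eq:Lambda} coincide with the finite-size expressions at the end of the calculation there. Because they hold for each $U$, no integration over $Q$ or $V$ is needed. The orthogonality of the inputs and targets, the bound $N<d-1$ and the $4$-design property of $V$ are all unused.

\section{Discussion}

The proof explains the two terms of Eq.~\eqref{eq:Lambda}. The first comes from the correlation between the slope and the curvature of the fidelity within one layer. The second grows with depth and comes from pairs of layers, which on average rotate the state straight toward its target. Along that rotation the fidelity is a squared cosine with second derivative $(1-2o)/2$, which is why this term changes sign at $o=1/2$. The same symmetries give the mixed components $\overline{\mu_{\alpha\alpha\beta}}$ with no further integration, as shown in the Appendix.

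Like the statements they reprove, Result~\ref{res:fixed} concerns the existence of fixed points and Theorem~\ref{th:main} concerns an ensemble. That gradient descent reaches these points and samples this ensemble is a modeling assumption of Ref.~\cite{source}, supported there by numerics. We do not address it here.

\section{Methods}

Here we prove Theorem~\ref{th:main}. Fix $U$ and $\alpha$, write $\E$ for the average given $U$, and set
\[
o=o_\alpha,\qquad c=\sqrt o,\qquad s=\sqrt{1-o}.
\]

\subsection{Derivatives in the two-level basis}

Adjusting the irrelevant phase of $\ket{\Phi_\alpha}$, choose an orthonormal basis $\ket1,\dots,\ket d$ such that
\[
\ket{\psi_\alpha}=\ket1,\qquad \ket\phi\equiv U^\dagger\ket{\Phi_\alpha}=c\ket1+s\ket2 .
\]
Let $P=\ket\phi\!\bra\phi$ and $Y_\ell=U_\ell^\dagger X_\ell U_\ell$. Shifting the parameters by $\bm\tau$ turns $U$ into $Ue^{-i\tau_LY_L/2}\cdots e^{-i\tau_1Y_1/2}$. Hence $\partial_\ell\epsilon_\alpha=g(Y_\ell)$ and $\partial_\ell\partial_m\epsilon_\alpha=h(Y_\ell,Y_m)$ for $\ell\le m$, where for Hermitian $A$ and $B$
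\begin{equation}
g(A)=\frac i2\bra1[A,P]\ket1=cs\im A_{21},
\qquad
h(A,B)=-\frac14\bra1[A,[B,P]]\ket1 .
\label{eq:gh}
\end{equation}
Since $[A,[A,P]]=A^2P-2APA+PA^2$, we also have
\begin{equation}
2h(A,A)=|cA_{11}+sA_{21}|^2-c^2\qquad\text{whenever }A^2\ket1=\ket1 .
\label{eq:hAA}
\end{equation}
By (H), the $Y_\ell$ are pairwise independent. Each is distributed as $Y=W^\dagger ZW$, where $W$ is Haar random and $Z$ is diagonal with $d/2$ entries $+1$ and $d/2$ entries $-1$.

\subsection{Average QNTK}

The first column of $Y$ is a unit vector with a real first entry, so
\[
Y\ket1=a\ket1+\sqrt r\ket w,\qquad r=1-a^2,
\]
with $\ket w$ a unit vector orthogonal to $\ket1$. Conjugating $Y$ by a unitary that fixes $\ket1$ preserves its law, preserves $a$ and rotates $\ket w$. Thus $\ket w$ is uniform on its sphere and independent of $a$. With $z=\braket{2|w}$ we have $Y_{21}=\sqrt r\,z$, and the phase of $z$ is uniform and independent of $(a,|z|)$.

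We need one standard fact about random states (see, e.g., Ref.~\cite{venuti} for such laws). If $p$ is the sum of the squared moduli of $k$ coordinates of a uniform unit vector in $\mathbb C^D$, then $p$ has the beta moments
\begin{equation}
\E\left[p^i(1-p)^j\right]=\frac{(k)_i\,(D-k)_j}{(D)_{i+j}},
\qquad (x)_i=x(x+1)\cdots(x+i-1).
\label{eq:beta}
\end{equation}
This follows by normalizing a standard complex Gaussian vector: its direction is independent of its norm, and the squared norm of any $k$ of its independent coordinates has $i$th moment $(k)_i$.

Applied to $W\ket1$ with $(D,k)=(d,d/2)$, this notation gives $a=2p-1$ and $r=4p(1-p)$. Applied to $\ket w$ with $(D,k)=(d-1,1)$, it gives $|z|^2=p$. Therefore
\begin{equation}
\E r=\frac d{d+1},\qquad
\frac{\E r^2}{\E r}=\frac{d+2}{d+3},\qquad
\E|z|^2=\frac1{d-1},\qquad
\frac{\E|z|^4}{\E|z|^2}=\frac2d .
\label{eq:moments}
\end{equation}
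The first formula of Eq.~\eqref{eq:exact} now follows from Eq.~\eqref{eq:gh}:
\begin{equation}
\overline{K_{\alpha\alpha}}=Lc^2s^2\kappa,
\qquad
\kappa\equiv\E\left[(\im Y_{21})^2\right]=\frac12\,\E r\;\E|z|^2=\frac d{2(d^2-1)} .
\label{eq:K}
\end{equation}

\subsection{Average relative dQNTK}

\subsubsection{Terms with one layer}

By Eqs.~\eqref{eq:gh} and~\eqref{eq:hAA},
\[
g(Y)^2=c^2s^2\,r\,(\im z)^2,
\qquad
2h(Y,Y)=r\left(s^2|z|^2-c^2\right)+2cs\,a\sqrt r\,\re z .
\]
Averaging over the phase of $z$ sends $(\im z)^2$ to $|z|^2/2$ and $(\im z)^2\re z$ to zero. With Eq.~\eqref{eq:moments}, each of the $L$ terms of $\mu_{\alpha\alpha\alpha}$ with $\ell=m$ has the average
\begin{equation}
\E\left[g(Y)^2h(Y,Y)\right]
=\frac{c^2s^2}4\,\E r^2\;\E\left[s^2|z|^4-c^2|z|^2\right]
=c^2s^2\kappa\,\frac{d+2}{d+3}\left(\frac{s^2}d-\frac{c^2}2\right).
\label{eq:one}
\end{equation}

\subsubsection{Terms with two layers}

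Consider the Hermitian matrix $M=\E[g(Y)Y]$. Two maps preserve the law of $Y$.
\begin{enumerate}
\item[(i)] Entrywise complex conjugation, since $Z$ is real and the conjugate of $W$ is Haar random. It reverses the sign of $g(Y)$. So $M$ is purely imaginary, and its diagonal vanishes.
\item[(ii)] Conjugation by the sign flip $\ket j\mapsto-\ket j$, for any $j\ge3$. It leaves $g(Y)$ unchanged. So the off-diagonal entries of $M$ in row and column $j$ vanish.
\end{enumerate}
Only $M_{21}=-M_{12}$ survives, and $\im M_{21}=cs\kappa$ by the definition of $\kappa$. Hence
\begin{equation}
M=cs\kappa\,\sigma,\qquad \sigma=i\ket2\!\bra1-i\ket1\!\bra2 .
\label{eq:M}
\end{equation}
Now $h$ is bilinear, and Eq.~\eqref{eq:hAA} applies to $\sigma$. By independence, for $\ell<m$,
\begin{equation}
\E\left[g(Y_\ell)\,h(Y_\ell,Y_m)\,g(Y_m)\right]=h(M,M)=c^2s^2\kappa^2\,\frac{s^2-c^2}2 .
\label{eq:two}
\end{equation}
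As the Hessian is symmetric, this is the average of each of the $L(L-1)$ terms with $\ell\ne m$.

\subsubsection{Summary}

Adding the terms in Eqs.~\eqref{eq:one} and~\eqref{eq:two} and factoring out Eq.~\eqref{eq:K}, we obtain
\begin{equation}
\overline{\mu_{\alpha\alpha\alpha}}
=\left[\frac{d+2}{d+3}\left(\frac{1-o}d-\frac o2\right)+\frac{(L-1)d}{4(d^2-1)}(1-2o)\right]\overline{K_{\alpha\alpha}}
=\Lambda(o)\,\overline{K_{\alpha\alpha}} .
\end{equation}
This proves Eq.~\eqref{eq:exact}. Both averages depend on $U$ only through $o$, so a further average over the ensemble~\eqref{eq:rh} leaves them unchanged. Equation~\eqref{eq:Klimit} is immediate. In the bracket of Eq.~\eqref{eq:Lambda}, the first term is $2(do-2)+\calO(1)$ and the second is $L(2o-1)+\calO(1+L/d^2)$, uniformly for $o\in[0,1]$. This gives Eq.~\eqref{eq:limit} and completes the proof.\ \rule{0.5em}{0.5em}

\appendix

\section{Additional results on mixed components}

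The calculation in Ref.~\cite{source} also covers $\overline{\mu_{\alpha\alpha\beta}}$ for $\beta\ne\alpha$, although the theorem does not. We show that under (H), for every $U$ and every $\beta$,
\begin{equation}
\overline{\mu_{\alpha\alpha\beta}}=\Lambda(o_\alpha)\,\overline{K_{\alpha\beta}} .
\label{eq:mixed}
\end{equation}

\begin{proof}
Keep the notation of Methods. If $cs=0$, then $g=0$ and both sides vanish. Otherwise, let
\[
M'=\sum_{\ell,m}\E\left[g(Y_\ell)\,(\partial_\ell\partial_m\epsilon_\alpha)\,Y_m\right].
\]
The maps (i) and (ii) fix $\ket1$ and $P$, and $h$ is real. So $h$ is unchanged when either map is applied to both of its arguments, and the reasoning before Eq.~\eqref{eq:M} shows that $M'$ is a real multiple of $\sigma$. Since $g(M')=\overline{\mu_{\alpha\alpha\alpha}}$ and $g(LM)=\overline{K_{\alpha\alpha}}\ne0$, Theorem~\ref{th:main} gives $M'=\Lambda(o_\alpha)LM$. Finally, $\partial_m\epsilon_\beta=g_\beta(Y_m)$, where $g_\beta$ is the linear functional of Eq.~\eqref{eq:gh} for the data index $\beta$. Applying $g_\beta$ to $M'=\Lambda(o_\alpha)LM$ yields Eq.~\eqref{eq:mixed}.
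\end{proof}

\end{document}
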